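# A Coding Theorem for the Weakness of Strongly Connected GR(1) Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavezza, Alrajeh and György rank GR(1) assumptions by two Hausdorff dimensions: that of the behaviours a formula allows, and that of the behaviours its fairness conditions exclude. We ask what two formulae have in common when both dimensions agree. We answer this for strongly connected formulae with infinite languages, giving the empty set dimension $-\infty$. Two such formulae are equally weak exactly when some bijection between their behaviours needs, in either direction, only $O(\log n)$ lookahead at time $n$. The best possible lookahead is bounded, $\Theta(\log n)$, or at least linear, and we determine which case occurs. On the same class, the weakness order is implication up to bijections with logarithmic lookahead, so every measure that respects both is a monotone function of the pair. The classification up to logarithmic lookahead extends, with a richer invariant, to strongly connected formulae with any Boolean combination of fairness conditions.

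## 1 Introduction

A specification for reactive synthesis is often unrealizable because it assumes too little about its environment. Refinement procedures repair it by adding assumptions, and they usually find many candidates. Weak assumptions are preferred, but implication leaves many candidates incomparable.

Cavezza, Alrajeh and György [1] rank candidates in the GR(1) fragment of temporal logic by a pair $d=(d_1,d_2)$. The first component is the Hausdorff dimension of the language. Since it can miss fairness conditions altogether, they add the dimension of the set of behaviours that those conditions remove. They relate the pair to implication in several cases, and argue heuristically for using it to compare formulae with different invariants.

This leaves open what the pair determines. Take an arbiter with request signals $r_1,r_2,r_3$. The assumptions $\mathbf{GF}r_1$ and $\mathbf{GF}r_1\land\mathbf{GF}r_2\land\mathbf{GF}r_3$ receive the same pair, although the second is strictly stronger. One might suspect that a third dimension is missing. In fact, a finite transducer with bounded delay translates the behaviours of one bijectively into those of the other.

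We call such a translation a *recoding*. For strongly connected formulae with infinite languages, and with the conventions of Sec. 3, we prove the following.

- Equal weakness is equivalent to the existence of a recoding with delay $O(\log n)$. An arithmetic condition determines whether bounded delay is possible. When it fails, the logarithm is optimal (Theorem 1). When it holds, a finite transducer suffices (Theorem 2).
- We have $d(\phi)\le d(\psi)$ exactly when $\phi$ implies $\psi$ after both are suitably recoded (Theorem 3). This characterizes the order of [1] by two axioms.
- For Boolean combinations of fairness conditions, a recursive comparison of nested dimensions determines whether logarithmic delay is possible (Theorem 4).

Sections 2 and 3 cover earlier work and notation, and Sec. 4 states the problem. Section 5 contains the results, Sec. 6 applies them to examples, and Sec. 7 concludes. Three longer proofs are in the appendix.

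## 2 Related Work

The dimension of regular $\omega$-languages was studied by Merzenich and Staiger [2], and the entropy of temporal formulae by Asarin et al. [3]. Recent work on GR(1) still lists the meaningful quantitative comparison of formulae unrelated by implication as a gap [4].

The closest results come from fractal geometry, where bounded delay corresponds to bi-Lipschitz equivalence and sublinear delay to quasi-Lipschitz equivalence. Xi [5] proved that dimension classifies strongly separated self-conformal sets up to quasi-Lipschitz equivalence. Wang and Xi [6] extended this to uniformly disconnected Ahlfors regular sets; see also [7]. These results give delay $o(n)$ for formulae without fairness conditions. They concern compact sets, whereas a nontrivial fairness condition removes a dense set of behaviours. We know of no earlier sharp logarithmic rate, even in the compact case.

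Arithmetic obstructions to bi-Lipschitz equivalence go back to Cooper and Pignataro [8] and Falconer and Marsh [9]. Our logarithmic lower bound makes their idea of local measure preservation quantitative. Xi and Xiong classified totally disconnected self-similar sets with commensurable ratios and the open set condition using an ideal class [10], and also classified dust-like graph-directed sets with integer growth rate [11]. The ideal class of a Perron eigenvector appears earlier in symbolic dynamics [12]. Without fairness conditions, our criterion for bounded delay is the counterpart of these results, and we claim no novelty for that case. Embedding a set into one of larger dimension is also known [13].

Our treatment of fairness adapts the back-and-forth method for absorbing sets [14] so that it controls delay. The nested loops of Sec. 5.5 are those of Wagner [15], labelled with growth rates. In regular games, a continuous strategy can always be replaced by one with bounded lookahead [16]. Theorem 1 shows that no such collapse holds for recodings.

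## 3 Preliminaries

**Languages and Graphs.** Write $x\equiv_n y$ if the infinite words $x$ and $y$ share their first $n$ letters. For $n\ge1$, an *$n$-cylinder* of a language is a class of $\equiv_n$ in it. A cylinder *ends in* the last letter of its defining prefix.

A *graph* will be finite, directed and strongly connected, with at least one edge. Self-edges are allowed and parallel edges are not. A path is a sequence of vertices, and its length is the number of its terms. Let $X_G$ be the set of infinite paths of $G$, and $\rho(G)$ the spectral radius of its adjacency matrix, which we call its *radius*. A *loop* of $G$ is an induced subgraph, possibly $G$ itself, that is again a graph in this sense.

We use the following Perron–Frobenius facts [17, Ch. 4], with $\lambda=\rho(G)$.

- **(P1)** There is a positive column vector $r$, unique up to scaling, with $\lambda r_u=\sum_{u\to v}r_v$. Giving mass $\lambda^{-n}r_v$ to each $n$-cylinder ending in $v$ defines a measure on $X_G$. From each vertex there are $\Theta(\lambda^n)$ paths of length $n$.
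- **(P2)** The vertices split into cyclic classes $W_n$, indexed modulo the period, with edges leading from $W_n$ to $W_{n+1}$. Let $q$ be a multiple of the period, and $A$ the block of the $q$-th power of the adjacency matrix on one class. Then $\lambda^{-qj}A^j\to r\ell$, where $r$ is restricted to that class and $\ell$ is a positive row vector.
- **(P3)** Every proper subgraph has smaller radius, and $\lambda=1$ exactly when $G$ is a cycle.

Suppose $\lambda>1$. Given vertices $v,u_1,\dots,u_s$, there are words $z_1,\dots,z_s$, none a prefix of another, such that each $vz_iu_i$ is a path. Indeed, take $s$ distinct paths of equal length from $v$ and extend them. We call these words *connectors*.

**GR(1) Formulae.** As in the definition of weakness in [1], a *GR(1) formula* over variables $\mathcal V$ has the form
$$\phi=B^{\rm init}(\mathcal V)\land\mathbf G\,B^{\rm inv}(\mathcal V\cup\mathbf X\mathcal V)\land\beta .$$
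Here the $B$'s are Boolean expressions, and $\beta$ is a possibly empty conjunction of fairness conditions $\mathbf{GF}B_i(\mathcal V)$. In an *extended formula*, $\beta$ may be any Boolean combination of fairness conditions.

Let $L(\phi)$ be the language of $\phi$ over $2^{\mathcal V}$, and $X_\phi$ the language of its first two conjuncts. The vertices of $G_\phi$ are the valuations occurring in words of $X_\phi$. Its edges are the pairs of vertices satisfying $B^{\rm inv}$.

We call $\phi$ *strongly connected* if $G_\phi$ is strongly connected and $L(\phi)$ is infinite. This includes every formula with an infinite language whose invariant is strongly connected in the sense of [1]. For such formulae, $\rho(G_\phi)>1$, the set $X_\phi$ is a union of 1-cylinders of $X_{G_\phi}$, and $L(\phi)$ is dense in $X_\phi$.

The *status* of an infinite path is *fair* if it satisfies $\beta$, and *unfair* otherwise. It depends only on the loop of vertices visited infinitely often, so loops have a status too.

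**Weakness.** The weakness of a GR(1) formula is
$$d(\phi)=(d_1(\phi),d_2(\phi))=\bigl(\dim L(\phi),\ \dim(X_\phi\setminus L(\phi))\bigr).$$
Pairs are ordered by increasing $d_1$, with ties broken by decreasing $d_2$. Larger means weaker.

We adjust two conventions of [1]. First, we measure Hausdorff dimension in bits per step. This multiplies both components by $|\mathcal V|$ and lets us compare different variable sets. Second, we put $\dim\varnothing=-\infty$ instead of $0$. Otherwise $\mathit{true}$ and $\mathbf{GF}a$ over $\{a\}$ would receive the same pair, although only one has a compact language.

Let $\phi$ be a strongly connected GR(1) formula. Then $G_\phi$ is fair, and every path within an unfair loop is unfair. Let $\kappa(\phi)$ be the largest radius of an unfair loop, or $0$ if there is none. Unfair loops of this radius are *dominant*. Each cylinder of $X_H$ has dimension $\log_2\rho(H)$ [2], and the dimension of a countable union is the supremum of the dimensions. With (P3), this gives
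$$d(\phi)=(\log_2\rho(G_\phi),\ \log_2\kappa(\phi)).$$

## 4 Problem Statement

We first make precise what it means to translate behaviours without loss.

**Definition 1 (Recoding).** Let $f:\mathbb N\to\mathbb N$ be nondecreasing. A map $h$ between $\omega$-languages is an *embedding with delay $f$* if, for all $x,y,n$,
$$x\equiv_{n+f(n)}y\ \Rightarrow\ h(x)\equiv_n h(y),\qquad h(x)\equiv_{n+f(n)}h(y)\ \Rightarrow\ x\equiv_n y .$$
A *recoding* between $\phi$ and $\psi$ is an embedding of $L(\phi)$ onto $L(\psi)$. We write $\phi\approx\psi$ if there is one with delay $O(\log n)$.

Bounded and logarithmic delay are each preserved by composition. A bound $f=\Omega(g)$ is meant to hold for all large $n$.

A map between sets of paths is *faithful* if it preserves status. By density and uniform continuity, a recoding between strongly connected formulae extends to a faithful bijection $X_\phi\to X_\psi$ with the same delay. Conversely, such a bijection restricts to a recoding.

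Consider two requirements on a weakness measure $m$. The first is taken from [1].

**Axiom 1.** If $\phi\to\psi$ is valid, for formulae over the same variables, then $m(\phi)\le m(\psi)$.

**Axiom 2.** If $\phi\approx\psi$, then $m(\phi)=m(\psi)$.

In [1] it is also desired that strict implication give strict inequality. This is incompatible with invariance under recoding, even at delay zero.

**Example 1.** Over one variable $a$, put $h(x)_n=x_1\oplus\dots\oplus x_n$. This is a recoding with delay $0$ between $\mathbf{GF}a$ and the strictly stronger $\mathbf{GF}a\land\mathbf{GF}\neg a$. The two languages are isometric, so no Hausdorff measure or other metric invariant separates them.

Our problem is to determine when a recoding with small delay exists, and which measures satisfy both axioms.

## 5 Recodings of GR(1) Formulae

We first find obstructions coming from a single graph. We then reduce the treatment of fairness to embeddings of loops, and combine the two.

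### 5.1 Invariants

**Definition 2 (Type).** Let $G$ be a graph of radius $\lambda$. For $n\ge0$, let $M_n$ be the additive group generated by the numbers $\lambda^{-n}r_v$ with $v\in W_n$. Put $M=\bigcup_nM_n$. The *type* of $G$ is $M$ up to multiplication by a positive real.

By (P1), $M_n\subseteq M_{n+1}$. Also $M_{n+q}=\lambda^{-q}M_n$ when the period divides $q$. Rescaling $r$ or shifting the numbering of the classes only rescales $M$, so the type is well defined. The group $M$ contains the measure of every cylinder that starts in $W_1$.

If $\lambda$ is an integer, we can choose $r$ with coprime integer entries on $W_0$. Then $M=\mathbb Z[1/\lambda]$, so an integer radius determines the type.

**Lemma 1.** *Suppose a cylinder of $X_G$ embeds in $X_{G'}$ with delay $f$.*

*(a) If $\rho(G)>\rho(G')$, then $f(n)=\Omega(n)$.*

*(b) If the radii agree and the types differ, then $f(n)=\Omega(\log n)$.*

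The proof is in Appendix A.

### 5.2 Fairness Conditions

A faithful embedding induces embeddings between loops.

**Lemma 2.** *Let $G,G'$ be loops of two extended formulae, and suppose a cylinder of $X_G$ embeds faithfully in $X_{G'}$ with delay $f$. For every loop $H$ of $G$, there is a loop $H'$ of $G'$ of the same status such that a cylinder of $X_H$ embeds faithfully in $X_{H'}$ with delay $f(n+c)+c$, for some constant $c$.*

*Proof.* Adding or deleting a fixed prefix preserves status and preserves delays of the stated form. Adding a suitable prefix sends a cylinder of $X_H$ into the given cylinder. So an embedding of the stated kind exists with $H'=G'$, if we ignore the status of $H'$. Choose a minimal loop $H'$ admitting one, and call the embedding $e$.

For a finite word $w$ and a proper loop $F$ of $H'$, the closed set $e^{-1}(wX_F)$ contains no cylinder, since deleting $w$ would contradict minimality. For a proper loop $F$ of $H$, the set $wX_F$ contains no cylinder of $X_H$ either. By Baire's theorem, some $x$ in the domain of $e$ avoids all these countably many sets. Then $x$ visits every vertex of $H$ infinitely often, and $e(x)$ does the same in $H'$. Hence the statuses agree. ∎

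The next result is a converse, and is our main tool. Call a loop of $G_\phi$ *exceptional* if its status differs from that of $G_\phi$.

**Proposition 1.** *Let $\phi,\psi$ be strongly connected extended formulae whose graphs have the same radius and status. Suppose that, for every exceptional loop $H$ of either graph, each 1-cylinder of $X_H$ embeds faithfully in the path space of the other graph with delay $O(\log n)$. Then $\phi\approx\psi$.*

*If these embeddings have bounded delay and the two graphs have the same type, there is a recoding with bounded delay.*

The proof, in Appendix B, alternately refines matched partitions of the two path spaces. Exceptional loops grow more slowly than the whole graph. This leaves room to follow a prescribed embedding on one such loop while keeping the measures of matched sets balanced.

**Lemma 3.** *If $\rho(H)\le\rho(H')$, each 1-cylinder of $X_H$ embeds in $X_{H'}$ with delay $O(\log n)$. The delay can be bounded if the inequality is strict or the types agree.*

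*Proof.* If $H$ is a cycle, each 1-cylinder is a single word. Suppose $\rho(H)<\rho(H')$, fix a vertex $u$ of $H'$, and let $p$ be a large multiple of the period of $H'$. By (P2), there are $\Omega(\rho(H')^p)$ paths $w$ of length $p$ from $u$ such that $wu$ is a path. Assign distinct ones to the paths of length $p$ in $H$, and encode block by block. In the remaining case, apply Proposition 1 to formulae that describe the paths of $H$ and $H'$ and have no fairness conditions. ∎

### 5.3 The Coding Theorem

The *signature* of a strongly connected GR(1) formula consists of the type of its graph and the set of types of its dominant loops.

**Theorem 1.** *Let $\phi,\psi$ be strongly connected GR(1) formulae.*

1. *If $d(\phi)\ne d(\psi)$, every recoding between them, if any exists, has delay $\Omega(n)$.*
2. *If $d(\phi)=d(\psi)$ and the signatures differ, some recoding has delay $O(\log n)$ and every recoding has delay $\Omega(\log n)$.*
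3. *If $d(\phi)=d(\psi)$ and the signatures agree, some recoding has bounded delay.*

*In particular, $\phi\approx\psi$ if and only if $d(\phi)=d(\psi)$.*

*Proof.* Suppose a recoding has delay $f$. Lemma 1 applies to $G_\phi$ and $G_\psi$ in both directions. By Lemma 2, it also applies, with delay $f(n+c)+c$, to each dominant loop of either formula and some unfair loop of the other. If either component of $d$ differs, Lemma 1(a) gives $f=\Omega(n)$.

Suppose only the signatures differ. Then either the graphs have different types, or one formula has a dominant loop $H$ such that every unfair loop of the other has smaller radius than $H$ or a different type. Lemma 1 gives $f=\Omega(\log n)$.

For the upper bounds, let $d(\phi)=d(\psi)$. Both graphs are fair, so the exceptional loops are the unfair ones. By Lemma 3, their 1-cylinders embed in the path space of a dominant loop of the other formula with delay $O(\log n)$. These embeddings are faithful because all paths involved are unfair. If the signatures agree, choose for each dominant loop a target of the same type, so that all delays are bounded. Now apply Proposition 1. ∎

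Bounded delay can always be achieved with finite memory.

**Theorem 2.** *If two strongly connected formulae have a recoding with constant delay $D$, they have one with delay $D$ such that both it and its inverse are computed by deterministic finite transducers.*

*Proof.* Represent a faithful bijection $h:X_\phi\to X_\psi$ by the tree $T$ of prefixes of the pairs $(x,h(x))$, over the product alphabet. The trees of bijections with delay $D$ are exactly the nonempty trees without leaves that satisfy three conditions.

1. Every infinite branch is a pair in $X_\phi\times X_\psi$ whose components have equal status.
2. Two extensions in $T$ of one node by $D+1$ letters that agree in one component have the same first letter in the other.
3. If $(u,v)\in T$, $a$ is a letter, and $ua$ is a prefix of a word of $X_\phi$, then some $(ua,v')\in T$ descends from the ancestor of $(u,v)$ that is $D$ levels up (the root, if there is none). The same holds with the components exchanged.

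Indeed, condition 2 expresses the delay, by considering the first position where two branches differ. Given condition 2, condition 3 says that both projections are onto, by induction and compactness.

Condition 1 is a regular property of branches and the other two are local, so all three are expressible in monadic second-order logic. By Rabin's basis theorem [18], a satisfiable property of this kind is satisfied by a regular set $T$. A subset construction on an automaton for $T$, remembering the last $D$ output letters, gives a transducer in each direction. ∎

### 5.4 The Weakness Order

Theorem 1 explains equality of pairs. The order on pairs, including its reversed second component, has a similar explanation.

**Theorem 3.** *For strongly connected GR(1) formulae, $d(\phi)\le d(\psi)$ if and only if there are strongly connected GR(1) formulae $\phi'\approx\phi$ and $\psi'\approx\psi$, over a common and possibly larger variable set, such that $\phi'\to\psi'$ is valid.*

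*Proof.* Suppose $\phi'\to\psi'$ is valid. Taking closures shows that $G_{\phi'}$ is a subgraph of $G_{\psi'}$. If it is proper, then $d_1(\phi')<d_1(\psi')$ by (P3). Otherwise every loop that is unfair for $\psi'$ is unfair for $\phi'$, so $d_2(\phi')\ge d_2(\psi')$. Thus $d(\phi')\le d(\psi')$, and Theorem 1 gives $d(\phi)\le d(\psi)$.

For the converse we may assume $d(\phi)<d(\psi)$, since otherwise $\phi'=\psi'=\phi$ works. Let $G,H$ be the graph and a dominant loop of $\phi$, and let $G',H'$ be those of $\psi$. If a dominant loop does not exist, omit it and its fairness condition below.

Let $p$ be a large common multiple of the periods. For each of these graphs $F$, define $F_p$ as follows. Its vertices are the paths of length $p$ starting in the class $W_1$ of $F$, and $w\to w'$ is an edge when $ww'$ is a path. By (P1) and (P2), $F_p$ is strongly connected, has radius $\rho(F)^p$, and has $O(\rho(F)^p)$ vertices. The paths that start at a fixed vertex and can return to it in one more step form a complete subgraph, with self-edges, on $\Omega(\rho(F)^p)$ vertices. So $F_p$ contains disjoint copies of any two of the new graphs that have smaller radius.

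We can therefore arrange the following inclusions of subgraphs.

- If $d_1(\phi)=d_1(\psi)$, take $H'_p\subseteq H_p\subseteq G_p$, and use $G_p$ in place of $G'_p$.
- If $d_1(\phi)<d_1(\psi)$, take $H_p\subseteq G_p\subseteq G'_p$, and a copy of $H'_p$ in $G'_p$ disjoint from $G_p$.

Subdivide every edge into $p$ edges. This restores the original radii and turns each chosen subgraph into an induced subgraph. Encode the vertices by distinct valuations.

Let $\phi'$ describe the paths of the subdivided $G_p$ that are infinitely often outside the subdivided $H_p$. Define $\psi'$ likewise from $G'_p$ and $H'_p$. In both cases $\phi'\to\psi'$ is valid. Moreover $d(\phi')=d(\phi)$ and $d(\psi')=d(\psi)$, so Theorem 1 supplies the recodings. ∎

**Corollary 1.** *A map from the strongly connected GR(1) formulae, over all finite variable sets, to a partially ordered set satisfies Axioms 1 and 2 if and only if it is a nondecreasing function of $d$.*

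*Proof.* Theorems 1 and 3 show that $d$ satisfies both axioms. If $m$ satisfies them and $d(\phi)\le d(\psi)$, Theorem 3 gives $m(\phi)=m(\phi')\le m(\psi')=m(\psi)$. ∎

### 5.5 Boolean Combinations of Fairness Conditions

In an extended formula, an unfair loop may contain fair loops, and the statuses may alternate further.

**Definition 3.** For loops of extended formulae, define $H\sqsubseteq H'$ by induction on the size of $H$. It holds if the statuses agree, $\rho(H)\le\rho(H')$, and every loop $F$ of $H$ with the opposite status satisfies $F\sqsubseteq F'$ for some loop $F'$ of $H'$.

**Lemma 4.** *If $H\sqsubseteq H'$, each 1-cylinder of $X_H$ embeds faithfully in $X_{H'}$ with delay $O(\log n)$.*

The proof is in Appendix C.

**Theorem 4.** *Let $\phi,\psi$ be strongly connected extended formulae. If $G_\phi\sqsubseteq G_\psi$ and $G_\psi\sqsubseteq G_\phi$, then $\phi\approx\psi$. Otherwise every recoding between them has delay $\Omega(n)$.*

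*Proof.* The first statement follows from Lemma 4 and Proposition 1.

For the second, suppose $H,H'$ have equal status and a cylinder of $X_H$ embeds faithfully in $X_{H'}$ with a delay that is not $\Omega(n)$. Then $H\sqsubseteq H'$, by induction on $H$: Lemma 1(a) compares the radii, and Lemma 2 supplies the loops $F'$.

Now suppose a recoding has a delay that is not $\Omega(n)$. The two graphs have equal radius by Lemma 1(a). Lemma 2 and the preceding paragraph give $G_\phi\sqsubseteq H'$ for a loop $H'$ of $G_\psi$, and (P3) forces $H'=G_\psi$. The other direction is symmetric. ∎

**Remark 1.** Theorem 4 covers every infinite language accepted by a strongly connected deterministic Muller automaton. Replacing each word by its sequence of transitions recodes it, with delay zero, as the language of a strongly connected extended formula.

**Remark 2.** Suppose $\beta=\bigwedge_i\mathbf{GF}A_i\to\bigwedge_j\mathbf{GF}B_j$ and the graph is fair. An unfair loop $H$ misses some $B_j$. Its fair loops therefore miss some $A_i$, and contain no unfair loops. Let $\sigma(H)$ be their largest radius, or $0$ if there are none. For these assume-guarantee formulae, the complete invariant is $\rho(G_\phi)$ together with the set of componentwise maximal pairs $(\rho(H),\sigma(H))$ over unfair loops $H$.

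## 6 Evaluation

We illustrate the results on examples small enough to compute by hand.

**Bounded delay.** Both arbiter assumptions of Sec. 1 have graph radius $8$ and dominant radius $4$. Integer radii determine types, so Theorems 1 and 2 give a finite-state recoding. The same holds for $\mathbf G(a\to\mathbf Xb)\land\mathbf{GF}a$, an example from [1], and $\mathbf G(a\lor b)\land\mathbf{GF}(a\land b)$. Both have radii $3$ and $2$.

**Logarithmic delay.** Over three variables, consider
$$\phi_1=\mathbf G\bigwedge_{i=1}^3(a_i\to\mathbf X\neg a_i),\qquad \phi_2=\mathbf G\Bigl(a_1\to\bigl(a_2\land a_3\land\bigwedge_{i=1}^3\mathbf X\neg a_i\bigr)\Bigr).$$
Let $\alpha=(1+\sqrt5)/2$. Both graphs have period one and radius $\lambda=\alpha^3=2+\sqrt5$. The first eigenvector has entries $1,\alpha,\alpha^2,\alpha^3$, and the second has entries $1,\lambda$. Since $\lambda^{-1}=\sqrt5-2$, the groups are $\mathbb Z[\alpha]$ and $\mathbb Z[\sqrt5]$. Only the first is closed under multiplication by $\alpha$, a property unaffected by scaling. The optimal delay is therefore $\Theta(\log n)$.

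**Delay caused by fairness alone.** Write $\phi_k=\mathbf G B_k(a,\mathbf Xa)$, add variables $b_1,b_2,b_3$, and put
$$\psi_k=\mathbf G\bigwedge_{i=1}^3(\mathbf Xb_i\leftrightarrow a_i)\ \land\ \mathbf{GF}\neg B_k(b,a).$$
The invariants now coincide. The unique dominant loop of $\psi_k$ is the line graph of $G_{\phi_k}$, with the same radius and eigenvector entries. So the optimal delay between $\psi_1$ and $\psi_2$ is again $\Theta(\log n)$.

**Need for strong connectedness.** Over $\{a,b\}$, the formulae $\mathbf Gb$ and $\mathbf G(b\leftrightarrow\mathbf Xb)\land\mathbf G(a\lor b)$ both have weakness $(1,-\infty)$. Only the second language has an isolated word, so no recoding exists. Also, $\mathbf Gb$ implies $\mathbf G(b\to\mathbf Xb)\land\mathbf{GF}b$, whose weakness $(1,1)$ is smaller. Outside our class, the pair thus fails even Axiom 1.

## 7 Conclusion

For strongly connected GR(1) formulae, the weakness pair of [1] records exactly what recodings with sublinear delay preserve. Logarithmic delay always suffices between equally weak formulae, and it is necessary whenever finite-state recoding with bounded delay is impossible. The order on pairs is the one that implication induces on the recoding classes.

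A classification without strong connectedness remains open. The last examples show that it needs more information than the pair.

## References

1. D. G. Cavezza, D. Alrajeh, A. György. A weakness measure for GR(1) formulae. FM 2018; arXiv:1805.03151. Journal version: *Formal Aspects of Computing* 33, 2021.
2. W. Merzenich, L. Staiger. Fractals, dimension, and formal languages. *RAIRO Inform. Théor. Appl.* 28, 1994.
3. E. Asarin, M. Blockelet, A. Degorre, C. Dima, C. Mu. Asymptotic behaviour in temporal logic. CSL-LICS 2014.
4. T.-A. Georgescu, D. Alrajeh, S. Uchitel. Learning to adapt GR(1) specifications through degradation. arXiv:2609.12231.
5. L.-F. Xi. Quasi-Lipschitz equivalence of fractals. *Israel J. Math.* 160, 2007.
6. Q. Wang, L.-F. Xi. Quasi-Lipschitz equivalence of Ahlfors–David regular sets. *Nonlinearity* 24, 2011.
7. F. Lü, M.-L. Lou, Z.-Y. Wen, L.-F. Xi. Bilipschitz embedding of homogeneous fractals. arXiv:1402.0080.
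8. D. Cooper, T. Pignataro. On the shape of Cantor sets. *J. Differential Geom.* 28, 1988.
9. K. J. Falconer, D. T. Marsh. On the Lipschitz equivalence of Cantor sets. *Mathematika* 39, 1992.
10. L.-F. Xi, Y. Xiong. Lipschitz equivalence class, ideal class and the Gauss class number problem. arXiv:1304.0103.
11. L.-F. Xi, Y. Xiong. Rigidity theorem of graph-directed fractals. arXiv:1308.3143.
12. M. Boyle, B. Marcus, P. Trow. Resolving maps and the dimension group for shifts of finite type. *Mem. Amer. Math. Soc.* 377, 1987.
13. P. Mattila, P. Saaranen. Ahlfors–David regular sets and bilipschitz maps. arXiv:0809.4877.
14. C. Bessaga, A. Pełczyński. *Selected Topics in Infinite-Dimensional Topology.* PWN, 1975.
15. K. Wagner. On ω-regular sets. *Information and Control* 43, 1979.
16. M. Holtmann, Ł. Kaiser, W. Thomas. Degrees of lookahead in regular infinite games. *Log. Methods Comput. Sci.* 8(3), 2012.
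17. D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
18. M. O. Rabin. *Automata on Infinite Objects and Church's Problem.* Amer. Math. Soc., 1972.

## Appendix

In Appendices A and B, $\mu$ and $\nu$ are the measures (P1) of $G$ and $G'$, and $r',W'_n,M'$ refer to $G'$.

## A Proof of Lemma 1

Let $e$ be the embedding and $C_0$ its domain.

(a) Choose a word in each of the $\Theta(\rho(G)^n)$ $n$-cylinders in $C_0$. Their images have distinct prefixes of length $n+f(n)$. Hence $\rho(G)^n=O(\rho(G')^{n+f(n)})$, which forces $f(n)=\Omega(n)$.

(b) Let $\lambda$ be the common radius. Shrink $C_0$ so that its image lies in a 1-cylinder. Number the cyclic classes so that $C_0$ starts in $W_1$ and its image in $W'_1$. Choose $s$, at least the depth of $C_0$, such that in either graph every vertex reaches every vertex of the appropriate class in any given number $\ge s$ of steps.

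Fix $N$ and put $D=f(N)+s$. For an $n$-cylinder $C\subseteq C_0$ with $D<n\le N$, let $\widehat C$ be the union of the $(n+D)$-cylinders that meet $e(C)$. These sets respect inclusion. By Definition 1, distinct $n$-cylinders give disjoint sets, and $\widehat C$ lies in a single $(n-D)$-cylinder.

If $C$ ends in $u$, then
$$R(C):=\frac{\nu(\widehat C)}{\mu(C)}=\frac{\lambda^{-D}\sum_v k_vr'_v}{r_u}$$
for integers $0\le k_v\le|G'|^{2D}$. Thus $R$ takes only $2^{O(D)}$ values.

We claim that if $n+3D\le N$, some $(n+3D)$-cylinder $E\subseteq C$ has $R(E)<R(C)$. Otherwise, writing $R=R(C)$ and summing over these cylinders,
$$\nu(\widehat C)\ \ge\ \sum_E\nu(\widehat E)\ \ge\ R\sum_E\mu(E)\ =\ \nu(\widehat C).$$
So $\nu(\widehat E)=R\mu(E)$ for every $E$. Since cylinders have positive measure, the sets $\widehat E$ also partition $\widehat C$.

The cylinders $E$ end in all vertices of their class, so $RM_{n+3D}\subseteq M'$. Each $\widehat E$ lies in one $(n+2D)$-cylinder, so every $(n+2D)$-cylinder in $\widehat C$ is a union of sets $\widehat E$. These cylinders also end in all vertices of their class, so $M'_{n+2D}\subseteq RM$. Multiply both inclusions by the powers of $\lambda^{-q}$, where $q$ is a common multiple of the periods. We obtain $RM=M'$, although the types differ. This proves the claim.

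If $N\ge2D$, start from a $2D$-cylinder and apply the claim repeatedly. This produces at least $N/(3D)-1$ distinct values of $R$. In all cases, therefore, $N\le2^{O(D)}$, so $f(N)=\Omega(\log N)$. ∎

## B Proof of Proposition 1

Write $G=G_\phi$ and $G'=G_\psi$, with common radius $\lambda>1$. We prove the two statements together, calling them the *logarithmic case* and the *bounded case*. Constants depend only on the formulae and the given embeddings.

### B.1 Starting sets

We first show that any two nonempty finite unions of cylinders $P,Q\subseteq X_G$ are related by a faithful bijection with bounded delay. Form disjoint unions by adding a distinguishing first letter.

Let $C=wY$ be a cylinder ending in $v$, where $Y$ is the set of continuations of $v$. Choose a prefix $u$ of a cylinder inside $P$. Using connectors, choose words $a,b$, neither a prefix of the other, such that the path $ua$ ends where $u$ does and the path $ub$ ends in $v$. The cylinders $ua^kbY$, $k\ge0$, are disjoint subsets of $P$. Define a map $P\sqcup C\to P$ by
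$$wy\mapsto uby\ \text{ on }C,\qquad ua^kby\mapsto ua^{k+1}by\ \text{ on }P,$$
fixing the rest of $P$. This bijection is faithful and has bounded delay. Repeating the construction relates $P\sqcup Q$ to $P$, and likewise to $Q$.

The same holds in $G'$. It therefore suffices to construct a faithful bijection between any convenient nonempty finite unions of cylinders $P_0\subseteq X_G$ and $Q_0\subseteq X_{G'}$.

Let $q$ be a common multiple of the periods. We use only cylinders that start in $W_1$ or $W'_1$ and whose depths are multiples of $q$. They end in $W_0$ or $W'_0$, and we let $A,A'$ be the matrices of (P2) on these classes. The *count* of a set of $n$-cylinders is the row vector $z$ that counts them by last vertex. In $G$, their union has measure $\lambda^{-n}zr$, and its $(n+qj)$-cylinders have count $zA^j$.

We arrange that $\mu(P_0)=\nu(Q_0)$. In the logarithmic case, rescale $r'$. In the bounded case, scale so that $M=M'$, and take a cylinder $P_0$ of smaller measure than some cylinder $Q\subseteq X_{G'}$. For a large $n$, write $\mu(P_0)=\lambda^{-n}yr'$ with $y$ integral, and let $z$ be the count of the $n$-cylinders in $Q$. Then $0<yr'<zr'$. By (P2), $0\le yA'^j\le zA'^j$ entrywise for large $j$. Choose $Q_0\subseteq Q$ with count $yA'^j$ at depth $n+qj$.

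Fix $n_0$ such that $P_0$ and $Q_0$ are unions of $n_0$-cylinders.

### B.2 Splitting

**Claim 1.** *There are $\delta,c>0$ such that the following holds for all large multiples $\Delta$ of $q$. Let $P\subseteq X_G$ and $Q\subseteq X_{G'}$ be nonempty unions of $n$-cylinders, with $\theta=\mu(P)/\nu(Q)\in[1/2,2]$. Let $Q_1,\dots,Q_s$ be the $n$-cylinders in $Q$, and call the $(n+\Delta)$-cylinders in $P$ atoms. Let $F_1,\dots,F_s$ be disjoint unions of at most $\delta\lambda^\Delta$ atoms each. Then $P$ has a partition into unions of atoms $P_i\supseteq F_i$ with*
$$\left|\log\frac{\mu(P_i)}{\theta\,\nu(Q_i)}\right|\le c\lambda^{-\Delta}.$$
*In the bounded case with $\theta=1$, we can achieve $\mu(P_i)=\nu(Q_i)$. The same holds with the graphs exchanged.*

*Proof.* The targets $t_i=\theta\nu(Q_i)$ are $\Theta(\lambda^{-n})$ and sum to $\mu(P)$. Atoms have measure $O(\lambda^{-n-\Delta})$, so $\mu(F_i)<t_i$ for small $\delta$. List the atoms outside all the $F_i$. Make the $i$-th cut in this list where the accumulated measure first reaches $\sum_{l\le i}(t_l-\mu(F_l))$, and add the $i$-th segment to $F_i$. Each cut overshoots by less than one atom. Hence $\mu(P_i)=t_i+O(\lambda^{-n-\Delta})$, which gives the estimate.

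For the exact statement, use $M=M'$ to fix an integer $a$ and integer vectors $\eta_u$ with $\eta_ur=\lambda^{qa}r'_u$ for all $u\in W'_0$. Write $\Delta=qj$. Let $Q_i$ end in $u_i$, and put $y_i=\eta_{u_i}A^{j-a}$. Then $\lambda^{-n-\Delta}y_ir=\nu(Q_i)$.

Let $z$ be the count of the $n$-cylinders in $P$. We have $zr=\sum_ir'_{u_i}$, so $\|z\|=O(s)$. By (P2), uniformly as $\Delta\to\infty$,
$$y_i=\lambda^\Delta\bigl(r'_{u_i}\ell+o(1)\bigr),\qquad zA^j=\lambda^\Delta\bigl((zr)\ell+s\cdot o(1)\bigr).$$
Thus $\varepsilon=zA^j-\sum_iy_i$ has norm $s\cdot o(\lambda^\Delta)$. It lies in the fixed lattice $\Gamma=\{y\in\mathbb Z^{W_0}:yr=0\}$. Divide its coordinates in a basis of $\Gamma$ as evenly as possible into $s$ integer parts. This gives $\varepsilon=\sum_i\varepsilon_i$, with $\varepsilon_i\in\Gamma$ and $\varepsilon_i=\varepsilon/s+O(1)$.

The vectors $y_i+\varepsilon_i$ sum to the count of all atoms. For small $\delta$ and large $\Delta$, all their entries exceed $\delta\lambda^\Delta$. So the sets $F_i$ can be completed to a partition with these counts, and then $\mu(P_i)=\nu(Q_i)$. ∎

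### B.3 Marks

Let $c_1$ be an integer constant, fixed below independently of $\Delta$. In the bounded case, put $g(n)=c_1$ and $\Delta_k=\Delta$. In the logarithmic case, put
$$g(n)=c_1\lceil\log_2(n+2)\rceil,\qquad\Delta_k=\Delta\lceil\log_2(k+2)\rceil .$$
Set $n_{k+1}=n_k+\Delta_k$. Since $n_{k+1}\le n_0+\Delta(k+2)^2$,
$$\sup_k\ g(n_{k+1})/\Delta_k\to0\quad\text{as }\Delta\to\infty.\tag{1}$$
In the logarithmic case we also take $\Delta$ so large that
$$c\sum_k\lambda^{-\Delta_k}\le\log2.\tag{2}$$

A *pair of stage $k$* consists of nonempty unions $P\subseteq X_G$ and $Q\subseteq X_{G'}$ of $n_k$-cylinders, with measure ratio in $[1/2,2]$. A *mark* on it is a faithful bijection $e$ between compact, possibly empty, subsets of $P$ and $Q$. We require both $e$ and $e^{-1}$ to have the following properties for every $j\ge k$.

- **(M1)** Words that agree on $n_{j+1}$ letters have images that agree on $n_j$ letters.
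- **(M2)** The images of the words in one $n_j$-cylinder meet at most $\delta\lambda^{\Delta_j}$ of the $n_{j+1}$-cylinders.

**Claim 2.** *For large $\Delta$ and each exceptional loop $H$ of $G$, every pair $(P,Q)$ of any stage $k$ has a mark with domain $\{wx\in P:|w|=n_k,\ x\in X_H\}$. The symmetric statement holds for exceptional loops of $G'$, with the range prescribed.*

We call this a *mark for $H$*.

*Proof.* For a constant $b$, the set $P$ has at most $b$ times as many prefixes of length $n_k$ as $Q$. Assign to each such prefix $w$ of $P$ a distinct pair $(w',i)$, where $w'$ is such a prefix of $Q$ and $1\le i\le b$. Define
$$e(wx)=w'z\,\iota(x).$$
Here $\iota$ is the given embedding of the 1-cylinder containing $x$. The word $z$ is a connector from the last vertex of $w'$ that identifies $i$, the first letter of $x$, and the first letter of $\iota(x)$.

A fixed finite stock of connectors suffices. Choose $c_1$ at least their lengths, and so large that, for each fixed $w$, the map $x\mapsto z\iota(x)$ is an embedding with delay $g$. The map $e$ is continuous, injective and faithful.

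Fix $j\ge k$, and put $m=n_j-n_k$ and $\gamma=g(n_{j+1})$. By (1), we may assume $\gamma\le\Delta_j$. Then $n_{j+1}-n_k\ge m+g(m)$, and the first $n_{j+1}$ letters of $e(wx)$ include $w'z$ and so determine $w$. This proves (M1) in both directions.

For (M2), the first $n_j$ letters of $wx$ fix $w$ and $m$ letters of $x$. The first $n_{j+1}$ letters of $e(wx)$ depend on at most $\Delta_j+\gamma$ further letters of $x$. Conversely, the first $n_j$ letters of $e(wx)$ leave at most $b$ choices of $w$, and for each choice they fix $\max(0,m-\gamma)$ letters of $x$. In both directions, the number of cylinders in (M2) is therefore $O(\rho(H)^{\Delta_j+\gamma})$. Since $\rho(H)<\lambda$, (1) makes this at most $\delta\lambda^{\Delta_j}$ for large $\Delta$, uniformly in $j$ and $k$. ∎

### B.4 The bijection

List the exceptional loops of both graphs in a cyclic order. We build a tree of marked pairs. Its root is $(P_0,Q_0)$, with a mark for the first loop. If the list is empty, all marks are taken empty.

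Let $(P,Q)$ be a pair of even stage $k$, with mark $e$. Cut $Q$ into its $n_k$-cylinders $Q_i$. Let $F_i$ be the union of the $n_{k+1}$-cylinders that meet $e^{-1}(Q_i)$. These sets are disjoint by (M1) and small by (M2). Claim 1, applied with $\Delta_k$, gives the children $(P_i,Q_i)$. At odd stages, exchange the two sides.

In the bounded case all measure ratios equal $1$. In the logarithmic case they stay in $[1/2,2]$ by (2). So the children are pairs of stage $k+1$.

The part of the domain of $e$ in $P_i$ is exactly $e^{-1}(Q_i)$, so $e$ restricts to a mark on each child. A child keeps this restriction if it is nonempty. Otherwise it receives a *new* mark, for the next loop in the list.

The pairs of each stage give matched partitions of $P_0$ and $Q_0$. At stage $k+2$, each member of a pair is a union of $n_{k+2}$-cylinders and lies inside one $n_k$-cylinder. Hence each branch shrinks to a single pair $(x,h(x))$, and $h:P_0\to Q_0$ is a bijection. Agreement on $n_{k+2}$ letters on either side implies agreement on $n_k$ letters on the other. For $n_{k-1}<n\le n_k$, the delay is thus at most $3\Delta_{k+1}$. This is bounded or $O(\log n)$, as required.

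It remains to show that $h$ is faithful. This is immediate if there are no exceptional loops. Otherwise consider the branch of $(x,h(x))$.

Suppose it receives finitely many new marks, and let $e$ be the last. The compact domain of $e$ meets every later set $P$ on the branch, so it contains $x$. Then $e(x)$ lies in every later set $Q$, so $h(x)=e(x)$. The statuses agree because $e$ is faithful.

Suppose instead that it receives infinitely many. If $x$ eventually stayed in an exceptional loop $H$, it would belong to the domain of every sufficiently late new mark for $H$. Such a mark occurs, and it would be kept forever, a contradiction. The same argument applies to $h(x)$. So $x$ has the status of $G$ and $h(x)$ has that of $G'$, and these agree. ∎

## C Proof of Lemma 4

We use induction on the size of $H$. If $H$ is a cycle, send the single word of a 1-cylinder to a path that visits every vertex of $H'$ infinitely often. Otherwise $\rho(H')>1$.

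Let $F_1,\dots,F_s$ be the loops of $H$ with status opposite to that of $H$. Choose loops $F'_i$ of $H'$ with $F_i\sqsubseteq F'_i$. They are proper, since their status differs from that of $H'$. By induction, the 1-cylinders of $X_{F_i}$ embed faithfully in $X_{F'_i}$. By Lemma 3, those of $X_H$ embed in $X_{H'}$, though perhaps not faithfully. Let $g(n)=O(\log n)$ be a common delay for all these maps.

**Encoding.** Cut $x\in X_H$ into *phases* $u_1v_1u_2v_2\cdots$. If $t$ letters precede $u_j$, its length is $(t+2)^2$. The phase $v_j$ is the longest following stretch inside $F_i$, where $i\equiv j\pmod s$. It may be empty or infinite, and it is empty if $s=0$. Empty phases are skipped.

The *code* of an infinite phase is its image under the embedding for $F_i$. For a phase of finite length $m$, extend it by a fixed rule to an infinite path of $H$ (for $u_j$) or of $F_i$ (for $v_j$). Apply the corresponding embedding and keep $m+g(m)$ letters. This code determines the phase, given its length, its first letter and the loop used.

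Let $e(x)$ be the concatenation of the codes, each preceded by a *header*. A header that follows the code of $v_j$ begins with a shortest path out of $F'_i$. Every header then does three things, by a fixed rule.

1. It visits all vertices of $H'$.
2. It spells out, in a self-delimiting binary notation, the length of the previous phase, the kind of the next phase ($u$ or $v$), and the first letters of that phase and of its code.
3. It connects to that code.

Bits are written with two distinct closed paths of equal length at one vertex, which exist because $\rho(H')>1$. A header that follows position $t$ of $x$ has length $O(\log(t+2))$.

The word $e(x)$ can be parsed from left to right. The code of $u_j$ has a known length. During the code of $v_j$, the first letter outside $F'_i$ signals a header, which then supplies the length of $v_j$.

**Delay.** Let the $n$-th letter of $x$ be the $m$-th letter of a phase $w$. A phase ending at position $t$ adds an overhead of $O(\log(t+2))$ letters, and these positions at least square after every two phases. So the code of $w$ is preceded in $e(x)$ by between $n-m$ and $n-m+O(\log n)$ letters.

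The first $n$ letters of $x$ determine all earlier phases, with their headers and codes. If $m>g(m)$, they also determine the header of $w$ and $m-g(m)$ letters of its code. In either case they determine at least $n-g(n)$ letters of $e(x)$.

Conversely, the first $n+O(\log n)$ letters of $e(x)$ reveal the earlier phases and the header of $w$. They also show that $|w|\ge m$, since a shorter phase would be followed by a complete header within this range. Finally, they contain $m+g(m)$ letters of the code of $w$, which determine its first $m$ letters. Hence $e$ is an embedding with delay $O(\log n)$.

**Status.** If some phase is infinite, tails of $x$ and $e(x)$ are related by a faithful embedding. Otherwise $x$ does not eventually stay in any $F_i$, so it has the status of $H$. In that case $e(x)$ contains infinitely many headers, so it has the status of $H'$. These statuses agree, and $e$ is faithful. ∎
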